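# Competitive Lossless Speculation for Arbitrary Search Algorithms via Need Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search improves the reasoning of large language models (LLMs), but its calls must wait for earlier scores. Speculative execution issues calls early. We ask how close one general rule can come to the best schedule for a given search and model. Most-Likely-First (MLF) issues, in each round, the $P$ calls that the search is most likely to need, and always returns exactly the sequential answer. Assume independently seeded calls and exact need probabilities, and let the search make $T$ calls in expectation. Take any *in-order executor*, meaning one that discards work built on a wrong guess, with $R^*$ expected rounds and $\Delta$ expected wasted calls. We prove that MLF takes at most
$$R^*+T/P+2\sqrt{T\Delta/P}$$
expected rounds, for every search algorithm and every model. Thus a batch of $9p^2/\varepsilon^2$ matches every such executor of batch size $p$ within a factor $1+\varepsilon$, however long the search. The square-root term is tight for MLF. If a small model estimates the probabilities within a constant factor, a constant factor more batch suffices. We also give a weaker guarantee against arbitrary parallel algorithms, and show that the main bound cannot extend to them.

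## 1. Introduction

Tree-search-based reasoning generates intermediate thoughts, scores them with a process reward model (PRM), and uses the scores to decide what to generate next (Yao et al., 2023). This feedback makes beam search and Monte Carlo tree search (MCTS) effective. It also makes them slow.

SpecSearch (Z. Wang et al., 2025) aims to accelerate any such search with a small model at no cost in quality. It substitutes the small model's thoughts when their scores pass a threshold. Its analysis concerns the mean score of a step under Gaussian assumptions, and bounds neither final accuracy nor latency. Later systems speculate on the direction of the search, with separate heuristics for separate algorithms. This leaves a basic question. *Is there one way to speculate that preserves the answer and is nearly as fast as the best schedule designed for the particular search and model?*

We show that there is, given a larger batch and a sufficiently good predictor. The predictor needs to supply only one number per call: the probability that the search will ever make it.

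Our contributions are the following. (1) **An Instance-Wise Latency Guarantee.** With exact probabilities, MLF competes with every in-order executor, and with every executor that consults boundedly many uncommitted results (Theorem 4.4). The batch it requires does not depend on the length or depth of the search. (2) **Tolerance of an Imperfect Small Model.** Each badly ranked round adds one round to the bound, and constant-factor errors cost a constant factor in batch size (Theorem 4.6). (3) **Arbitrary Competitors.** With exact probabilities and a batch that grows with the whole computation, MLF matches any parallel algorithm round for round, except with small probability (Theorem 4.7). (4) **Limits.** We show that the main bound is tight for MLF and needs some restriction on the competitor (Proposition 4.8).

## 2. Related Work

**Speculative Decoding** Speculative decoding verifies drafted tokens in parallel without changing the output law (Leviathan et al., 2023). SpecExec (Svirschevski et al., 2024) and OPT-Tree (J. Wang et al., 2025) fill a batch with the most probable continuations of one sequence. At the thought level, SPECS (Cemri et al., 2025) and guided speculative inference (Geuter et al., 2025) approximate a reward-tilted law. Their theorems bound sampling error.

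**Tree-Search-Based Reasoning Acceleration** Parallel MCTS usually alters the statistics of the search, and Liu et al. (2020) analyze the resulting regret. Cazenave (2021) stores batched evaluations in a table that a sequential search reads. We use the same separation. SPEX (Zhong et al., 2026) predicts upcoming MCTS selections and extends finished thoughts while others are pending. Jeong et al. (2026) study the latter technique in serving systems. Karp and Zhang (1998) prove worst-case speedups for game-tree evaluation. Our comparison is with the best schedule for each search and model.

**Speculative Execution and Query Algorithms** Running the likeliest work first is an old idea. It appears in disjoint eager execution (Uht et al., 1995) and in prefetching for Markov chains (Angelino et al., 2014), where it is justified by the expected useful work of one allocation on a tree of outcomes. To our knowledge, a bound on total rounds for arbitrary adaptive algorithms is new. Theorem 4.4 extends the scheduling bound of Brent (1974) to work that is not known to be needed. The proof of Theorem 4.7 adapts the heavy-query method (Impagliazzo and Rudich, 1989; Barak and Mahmoody-Ghidary, 2009) and the resampling argument of O'Donnell et al. (2005). Proposition 4.8(b) uses the low-revealment phenomenon of Benjamini et al. (2005).

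## 3. Background

**Model Calls** A call $u$ is a request to the generator, named by its tree position, prefix and sample index. It may produce a scored thought or one decoding step. There are countably many possible calls. Each has its own seed, so the results $x_u$ are independent random variables with countable ranges. We call $x=(x_u)$ the *input*. The laws of the results are arbitrary, and a thought depends on earlier thoughts through the name of its call.

A call has a finite set of *prerequisites*, normally the (call, result) pairs that produced its prefix. It is *available* once these have been returned, and every algorithm may issue only available calls. Taking the prerequisites to be empty permits calls on guessed prefixes, as in speculative decoding. Our guarantees hold under either convention.

**Tree-Search-Based Reasoning** A *search* is any deterministic program that makes distinct calls one at a time, chooses each from the earlier results, and stops with an answer. For a randomized search we fix its coins. This includes beam search, MCTS and SpecSearch itself. Its *transcript* is the sequence of calls $u_1,\dots,u_\nu$ with their results. These calls are *needed*. Put $T=\mathbb E\nu<\infty$.

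**Batched Execution** A *scheduler* issues a batch of calls in each round and receives the results at the end of the round. It is *lossless* if it stops only after all needed calls have returned. We measure latency in rounds. Its *speedup* is $T$ divided by its expected number of rounds.

## 4. Most-Likely-First Speculation for LLM Reasoning

Section 4.1 gives the motivation and Section 4.2 the scheduler. Section 4.3 defines its competitors, and Section 4.4 states the guarantees.

### 4.1 Overview of the Framework

**Motivation 1: A small model can predict the search without writing the answer.** Z. Wang et al. (2025) attribute their accuracy loss to wrong thoughts that the PRM scores highly. If drafts only determine when calls are issued, they cannot change the answer, whatever the PRM does.

**Motivation 2: A good round does not imply a good schedule.** In a search, a result can be used long after it is produced. Omitting one unlikely call may hold up a long chain of later calls.

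**Motivation 3: A competitor pays for its luck.** Suppose it builds on a call that is needed with probability below $\theta$. Then it also does that work in the many cases where the call is unneeded. Our proof charges the delay of MLF to this waste.

### 4.2 The Speculative Scheduler

**Definition 4.1 (Need Probability).** Let $\mathcal F_t$ be the scheduler's information when it chooses the batch of round $t$, including its own coins. The need probability of an unreturned call $u$ is
$$\pi_t(u)=\Pr(u\text{ is needed}\mid\mathcal F_t).$$
A *candidate* is an available, unreturned call.

**Algorithm 1: MLF with batch size $P$.** Start with an empty cache and repeat.

1. **Replay.** Run the search on the cache. If it stops, return its answer. Otherwise let $u^*$ be its first missing call.
2. **Draft.** Estimate $\pi_t(u)$ for the candidates.
3. **Execute.** Issue $u^*$ and up to $P-1$ other candidates with the highest estimates, filling the batch when possible.
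4. **Store.** Add all results to the cache.

For any estimates, MLF returns the sequential answer on every input within $\nu$ rounds. We write $R$ for its expected number of rounds.

One way to draft is to simulate the search $m$ times, using cached results where they exist and a small model elsewhere. The estimate for $u$ is the fraction of simulations that call it.

### 4.3 Competing Executors

A competitor may be designed for the given search, know the laws of all results, and use unlimited computation.

**Definition 4.2 (Executor).** An executor is a lossless scheduler that attaches a *premise* $H$ to each call $u$ it issues. The premise is a finite set of (call, result) pairs returned in earlier rounds. It contains the prerequisites of $u$ and of its own entries. It is also sufficient: the executor issues $(u,H)$ on every input on which $H$ is true. For a randomized executor, this is required after its coins are fixed.

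Every lossless scheduler is an executor, since its whole history is a valid premise. The restrictions come next.

**Definition 4.3 (In-Order and Bounded Executors).**

- An executor is **in-order** if each premise is an ordered list and it runs until every needed call has a confirmed issue. An issue $(u,H)$ is *confirmed* if the calls of $H$, followed by $u$, form a subsequence of the transcript, and each call of $H$ had a confirmed issue in an earlier round. A call may be issued again under another premise.
- An executor is **$M$-bounded** if each premise consists of an initial segment of the transcript and at most $M$ further results.

An in-order executor may run arbitrarily far ahead along many branches, but it cannot use work that was built on a wrong branch. A bounded executor may exploit wrong branches, but only $M$ such results per decision.

Let $R^*$ and $W^*$ be the executor's expected numbers of rounds and issued calls, assumed finite. Define
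$$\Delta=\begin{cases}W^*-T&\text{for an in-order executor},\\ (M+1)^2\,W^*&\text{for an }M\text{-bounded executor}.\end{cases}$$

### 4.4 Theoretical Guarantee of Latency

All proofs are in Appendix A.

**Theorem 4.4 (Competitive Latency).** Let MLF use exact need probabilities. For every search, every law of the independent results, and every in-order or $M$-bounded executor,
$$R\le R^*+\frac TP+2\sqrt{\frac{T\Delta}{P}}.$$

When $\Delta=0$ this is Brent's bound. The last term is the price of not knowing which work is needed.

**Corollary 4.5 (Batch Size).** Let MLF use exact need probabilities, and let an in-order executor with batch size $p$ have speedup $s\ge1$. Then
$$R\le\left(1+3\sqrt{ps/P}\right)R^*.$$
Since $s\le p$, a batch of $P\ge9p^2/\varepsilon^2$ gives $R\le(1+\varepsilon)R^*$. With $P=p$, MLF has speedup at least $\sqrt s/4$.

Next we allow errors. For $\theta\in(0,1)$ and $\kappa\ge1$, call a round *misranked* if it omits a candidate with $\pi_t\ge\theta$ while issuing fewer than $P$ calls with $\pi_t\ge\theta/\kappa$. Let $D$ be the expected number of misranked rounds.

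**Theorem 4.6 (Imperfect Small Model).**

(a) For arbitrary estimates and every in-order or $M$-bounded executor,
$$R\le R^*+D+\frac{\theta}{1-\theta}\,\Delta+\frac{\kappa T}{\theta P}.\tag{1}$$

(b) Suppose that real and simulated searches make at most $T_{\max}$ calls. Suppose also that in every round a simulation calls each candidate $u$ with probability in $[\pi_t(u)/C,\;C\pi_t(u)]$, where $C\ge1$. Let $\delta\in(0,1)$, and use
$$m\ge\frac{8C}{\theta}\ln\frac{12\,C\,T_{\max}}{\theta\delta}$$
independent simulations per round. Then (1) holds with $\kappa=12C^2$ and $D\le\delta R$.

The next theorem removes the restriction on the competitor. It need not even make the needed calls.

**Theorem 4.7 (Arbitrary Parallel Algorithms).** Suppose the search makes at most $T_{\max}$ calls and MLF uses exact need probabilities. Let $B$ be any round-based algorithm making $W^*$ calls in expectation, and put $\eta=T_{\max}W^*/P$. For every $r$:

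(a) If $B$ obtains all needed calls within $r$ rounds with probability $\rho$, then MLF stops within $r$ rounds with probability at least $\rho-\eta$.

(b) If $B$ outputs the search's answer after $r$ rounds with probability $\rho$, then the most probable answer given MLF's cache after $r$ rounds is the search's answer with probability at least $\rho-\eta$.

**Proposition 4.8 (Limits).** Let MLF use exact need probabilities.

(a) For every integer $w\ge3$ and $P=w^2$, there are a search and an in-order executor with batch size $P$ such that
$$R\ge\tfrac12\sqrt{T\Delta/P}\qquad\text{and}\qquad R\ge\tfrac w8\,(R^*+T/P).$$
The executor has speedup $s\ge P/2$, and MLF has speedup at most $4\sqrt s$.

(b) For all $p$ and $P$, there are a search and a lossless scheduler with batch size $p$ and speedup at least $p/2$, on which MLF with batch size $P$ has speedup at most $3$.

## 5. Case Studies

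We report no experiments. The following cases show what the two classes of executors contain.

**Case 1. Speculative Decoding** Take empty prerequisites. Consider a scheduler that builds each batch from the committed part of the transcript, commits as far as the batch reaches, and discards the rest. It is in-order, with the committed transcript as its premise. So Theorem 4.4 covers every draft-tree design of this form, for any search.

**Case 2. Heuristics for MCTS and Beam Search** Take any lossless prefetching heuristic. Restart it at checkpoints determined by the transcript, making it forget every result beyond the checkpoint. If it issues at most $M$ calls between restarts, it is $M$-bounded. Its premise is the transcript up to the checkpoint together with all results since the restart.

**Case 3. Fast and Slow Thoughts** In a generator like that of SpecSearch, accepted drafts are fast and corrections are slow. A synchronized step waits for its slowest candidate. Model a thought as a chain of between $1$ and $d$ calls, each taking one unit of time, with the last call returning the score. Let the search generate $N$ candidates at each step and keep the best.

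**Corollary 5.1.** In this setting, let $L$ be the number of calls in the chain of thoughts that the search returns. With exact need probabilities,
$$R\le\left(1+3Nd/\sqrt P\right)(\mathbb EL+d).$$

Here MLF approaches the latency of generating the returned chain alone, without being told that the search has this structure.

## 6. Conclusion

Given accurate need probabilities and a quadratically larger batch, one lossless rule nearly matches every in-order executor on every search. Designing such a schedule therefore reduces to predicting which calls the search will make. Our bounds count generator rounds only. They exclude the cost of prediction and caching, and we do not show that any particular small model is accurate enough. Whether another efficiently computable rule avoids the square-root loss at equal batch size remains open.

## Impact Statement

This work is theoretical. Speculation trades extra computation, and hence energy, for lower latency.

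## References

- Angelino, E., Kohler, E., Waterland, A., Seltzer, M., and Adams, R. P. Accelerating MCMC via parallel predictive prefetching. UAI, 2014.
- Barak, B. and Mahmoody-Ghidary, M. Merkle puzzles are optimal. CRYPTO, 2009.
- Benjamini, I., Schramm, O., and Wilson, D. B. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC, 2005.
- Brent, R. P. The parallel evaluation of general arithmetic expressions. JACM, 1974.
- Cazenave, T. Batch Monte Carlo tree search. arXiv:2104.04278, 2021.
- Cemri, M., et al. SPECS: Faster test-time scaling through speculative drafts and dynamic switching. arXiv:2506.15733, 2025.
- Geuter, J., Mroueh, Y., and Alvarez-Melis, D. Guided speculative inference for efficient test-time alignment of LLMs. arXiv:2506.04118, 2025.
- Impagliazzo, R. and Rudich, S. Limits on the provable consequences of one-way permutations. STOC, 1989.
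- Jeong, J., Choi, W., Jeon, M., and Ahn, J. Taming speculative search for test-time scaling in LLM serving. arXiv:2609.39334, 2026.
- Karp, R. M. and Zhang, Y. On parallel evaluation of game trees. JACM, 1998.
- Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. ICML, 2023.
- Liu, A., Liang, Y., Liu, J., Van den Broeck, G., and Chen, J. On effective parallelization of Monte Carlo tree search. arXiv:2006.08785, 2020.
- O'Donnell, R., Saks, M., Schramm, O., and Servedio, R. Every decision tree has an influential variable. FOCS, 2005.
- Svirschevski, R., et al. SpecExec: Massively parallel speculative decoding for interactive LLM inference on consumer devices. NeurIPS, 2024.
- Uht, A. K., Sindagi, V., and Hall, K. Disjoint eager execution: An optimal form of speculative execution. MICRO, 1995.
- Wang, J., et al. OPT-Tree: Speculative decoding with adaptive draft tree structure. TACL, 2025.
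- Wang, Z., et al. Accelerating large language model reasoning via speculative search. ICML, 2025. arXiv:2505.02865.
- Yao, S., et al. Tree of thoughts: Deliberate problem solving with large language models. NeurIPS, 2023.
- Zhong, S., et al. Breaking the reward barrier: Accelerating tree-of-thought reasoning via speculative exploration. arXiv:2605.10195, 2026.

## A. Theoretical Analysis

We use the standard fact that, given $\mathcal F_t$, the results not yet returned to MLF are independent and have their original laws.

### A.1 Proof for Theorems 4.4 and 4.6(a)

Run MLF and the executor on the same input. Inequality (1) is affine in $R^*$ and $W^*$, so we may fix the executor's coins and average afterwards. In this subsection, "returned" refers to MLF.

For each needed call $u_n$, select one issue by the executor. In the in-order case take its first confirmed issue, and in the bounded case its first issue. Let $i_n\ge1$ be the round of this issue and $H_n$ its premise. Put
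$$J_n=\{j<n: u_j\text{ appears in }H_n\}.$$
In both cases $i_j<i_n$ for $j\in J_n$.

At the start of a round in which some $u_j$ with $j\in J_n\cup\{n\}$ is unreturned, the *head* of $n$ is the one with least index. The head is available, because its prerequisites belong to $H_n$ and precede it in the transcript.

Call $n$ **stalled** if its head has $\pi_t<\theta$ at the start of some round $t$. Let $\ell_n$ count the stalled indices up to $n$, with $\ell_0=0$. Call a round of MLF **complete** if it issues every candidate with $\pi_t\ge\theta$.

**Lemma A.1.** The number of complete rounds is at most $\max_n i_n+\ell_\nu$.

*Proof.* Let $g_n$ be the number of complete rounds up to and including the round in which MLF issues $u_n$. We use two facts.

- If $g_n<k$, then $u_n$ has returned before the $k$-th complete round, if there is one.
- If $g_n>k\ge1$, then the $k$-th complete round exists and ends with $u_n$ still unissued.

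We first show by induction on $n$ that
$$g_n\le i_n+\ell_{n-1}\quad\text{whenever }n\text{ is not stalled}.\tag{2}$$
Fix such an $n$. For $j\in J_n\cup\{n\}$, put $k_j=i_n+\ell_{j-1}$. We prove $g_j\le k_j$ by a second induction, on $j$. Consider $h\in J_n$ with $h<j$.

- If $h$ is not stalled, the first induction gives $g_h\le i_h+\ell_{h-1}<k_j$.
- If $h$ is stalled, the second induction gives $g_h\le k_h<k_j$, since $\ell_{j-1}\ge\ell_{h-1}+1$.

Suppose $g_j>k_j$. Then $u_j$ is the head of $n$ at the start of the $k_j$-th complete round, and that round does not issue it. So its need probability is below $\theta$, and $n$ is stalled. This contradiction completes the second induction, and $j=n$ gives (2).

For every $n$ we also have
$$g_n\le1+\max_{j<n}g_j,\tag{3}$$
where an empty maximum is $0$. Indeed, once $u_1,\dots,u_{n-1}$ have returned, MLF issues $u_n$ in the next round if it is missing.

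Apply (2) to indices that are not stalled and (3) to those that are. By induction, $\max_{j\le n}g_j\le\max_j i_j+\ell_n$. The last round of MLF issues a needed call, so the number of complete rounds is $\max_j g_j$. ∎

**Lemma A.2.** Let $H$ be a fixed premise. Let $Z$ be a finite set of unreturned calls containing all unreturned calls of $H$, and let $a\in Z$. Suppose $Z$ and $a$ are determined by $\mathcal F_t$. Then
$$\Pr(H\text{ is true, and }a\text{ is the first call of }Z\text{ in the transcript}\mid\mathcal F_t)\le\pi_t(a)\Pr(H\text{ is true}\mid\mathcal F_t).$$

*Proof.* Run the search until it first asks for a call in $Z$. This reads no result in $Z$, so the event that it asks for $a$ depends only on results outside $Z$. Given $\mathcal F_t$, the truth of $H$ depends only on results in $Z$. The two events are therefore conditionally independent. The first implies that $a$ is needed. ∎

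**Lemma A.3.** $\mathbb E\ell_\nu\le\theta\Delta/(1-\theta)$.

*Proof.* Let $\tau=(u,H)$ range over the countably many pairs that the executor issues on some input. Write $H_\tau$ for the event that $H$ is true. By sufficiency, every pair with a true premise is issued, so
$$\sum_\tau\Pr(H_\tau)\le W^*.\tag{4}$$

*In-order executors.* The *list* of $\tau$ consists of the calls of $H$ followed by $u$. Let $U_\tau\subseteq H_\tau$ be the event that $H$ is true and the list is a subsequence of the transcript. Every needed call contributes a distinct $\tau$ for which $U_\tau$ holds. Hence (4) gives
$$\sum_\tau\Pr(H_\tau\setminus U_\tau)\le W^*-T=\Delta.\tag{5}$$

Let $t_\tau$ be the first round at whose start the first unreturned entry of the list has need probability below $\theta$. This is a stopping time. Put $S_\tau=\{t_\tau<\infty\}$.

On $\{t_\tau=t\}$, let $Z$ be the set of unreturned entries and $a$ the first of them. The event $U_\tau$ implies that $a$ is the first call of $Z$ in the transcript. Applying Lemma A.2 and summing over $t$,
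$$\Pr(U_\tau\cap S_\tau)\le\theta\Pr(H_\tau\cap S_\tau)\le\theta\Pr(U_\tau\cap S_\tau)+\theta\Pr(H_\tau\setminus U_\tau).$$
If $n$ is stalled, then $U_\tau\cap S_\tau$ holds for $\tau=(u_n,H_n)$. Rearranging, summing over $\tau$ and using (5) proves the claim.

*Bounded executors.* A premise determines the longest initial segment of the transcript that it contains. Let $Y$ consist of $u$ and the calls of $H$ outside that segment, so $|Y|\le M+1$.

For $a\in Y$ and $1\le h\le M+1$, let $t_{a,h}$ be the first round at whose start all of the following hold:

- the calls of the initial segment have returned;
- exactly $h$ calls of $Y$ are unreturned, including $a$;
- $\pi_t(a)<\theta$.

Suppose $n$ is stalled and $\tau=(u_n,H_n)$. A head inside the initial segment has need probability $1$. So at the stall the segment has returned, and the head is some $a\in Y$. By the definition of the head, $a$ comes first in the transcript among the set $Z$ of unreturned calls of $Y$.

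Put $h=|Z|$. Then $t_{a,h}$ is finite. The unreturned part of $Y$ only shrinks, so it is also $Z$ at time $t_{a,h}$. Lemma A.2 at this stopping time bounds the probability of this outcome by $\theta\Pr(H_\tau)$. Summing over $a$, $h$ and $\tau$ with (4) gives $\mathbb E\ell_\nu\le\theta(M+1)^2W^*=\theta\Delta$. ∎

**Completing the proof.** Lemmas A.1 and A.3 bound the expected number of complete rounds by $R^*+\theta\Delta/(1-\theta)$.

A round that is neither complete nor misranked issues $P$ calls with $\pi_t\ge\theta/\kappa$. This property is determined by $\mathcal F_t$, so such a round issues at least $\theta P/\kappa$ needed calls in conditional expectation. MLF issues each needed call once. The expected number of these rounds is therefore at most $\kappa T/(\theta P)$. Adding $D$ proves (1).

With exact probabilities we may take $\kappa=1$ and $D=0$. Put $\lambda=\theta/(1-\theta)$, so that $1/\theta=1+1/\lambda$. Then for every $\lambda>0$,
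$$R\le R^*+\frac TP+\lambda\Delta+\frac{T}{\lambda P}.$$
MLF does not depend on $\lambda$, so taking the infimum proves Theorem 4.4. ∎

### A.2 Proof for Corollary 4.5

We have $T=sR^*$ and $T\le W^*\le pR^*$. Theorem 4.4 gives
$$R/R^*\le1+s/P+2\sqrt{ps/P}.$$
Since $s\le p$, we have $s/P\le\sqrt{ps/P}$, which gives the first claim. For $P=p$ the right side is at most $2+2\sqrt s\le4\sqrt s$. ∎

### A.3 Proof for Theorem 4.6(b)

Condition on the cache at the start of a round. Let $q(u)$ be the probability that a simulation calls $u$, and put $\alpha=\theta/C$. Both $\sum_u\pi_t(u)$ and $\sum_u q(u)$ are at most $T_{\max}$.

At most $T_{\max}/\alpha$ candidates have $\pi_t\ge\theta$, and each has $q\ge\alpha$. By the Chernoff bound, each receives an estimate of at most $\alpha/2$ with probability at most $e^{-m\alpha/8}$.

A candidate with $\pi_t<\theta/(12C^2)$ has $q<\alpha/12$. Put $k=m\alpha/2\ge1$. Its estimate reaches $\alpha/2$ with probability at most
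$$(emq/k)^k=(2eq/\alpha)^k\le(2eq/\alpha)\,2^{1-k}.$$
The sum over these candidates is at most $(11T_{\max}/\alpha)e^{-m\alpha/8}$.

The total failure probability is at most $(12T_{\max}/\alpha)e^{-m\alpha/8}\le\delta$. Outside the failure event, every candidate of the first kind ranks above every candidate of the second kind, so the round is not misranked. Summing over rounds gives $D\le\delta R$. ∎

### A.4 Proof for Theorem 4.7

Run MLF on $x$ for $r$ rounds, with empty batches after it stops. Let $y$ be an independent copy of $x$. We construct an input $z$ for $B$ while $B$ runs. In each round:

1. For every call issued by MLF that has no $z$-value yet, set $z_u=x_u$.
2. For every call issued by $B$ that still has no $z$-value, set $z_u=y_u$. Call it *replaced*.
3. Answer the calls of $B$ from $z$.

After round $r$, set $z_u=x_u$ for all remaining calls. Each choice between $x_u$ and $y_u$ is made before either has been read. Thus $z$ has the same law as $x$, also conditionally on the coins of $B$.

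Let $F$ be the event that some replaced call is needed on $x$. On $F$, take such a call $u$ from the earliest possible round $t$. Its prerequisite calls are needed on $x$, and $B$ issued them earlier. They were not replaced, so they returned to MLF before round $t$. Hence $u$ is a candidate that MLF omitted in round $t$.

Every omitted candidate has $\pi_t\le T_{\max}/P$. Indeed, the $P$ issued calls are at least as likely, and their need probabilities sum to at most $T_{\max}$. After MLF stops, all unreturned calls have need probability zero.

The calls replaced in round $t$ are determined by $\mathcal F_t$, $y$ and the coins of $B$. Conditioning on the last two does not change $\pi_t$. Since $B$ makes at most $W^*$ calls in expectation on $z$, a union bound gives $\Pr(F)\le\eta$.

Outside $F$, the inputs $x$ and $z$ agree on all calls needed on $x$, so they have the same transcript and answer.

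(a) Suppose $F$ fails and $B$ has obtained all needed calls. None of them was replaced, so MLF has them too.

(b) The output of $B$ equals the search's answer on $x$ with probability at least $\rho-\eta$. This output is a function of MLF's information after $r$ rounds and of randomness independent of $x$. The most probable answer given that information does at least as well. ∎

### A.5 Proof for Proposition 4.8

All prerequisites are empty. A *chase* of length $c$ and width $w$ has $c$ layers of $w$ calls. The search makes one call per layer. Its result, uniform on $\{1,\dots,w\}$, selects the call in the next layer.

**(a)** Let $c$ be a positive multiple of $w$. The search follows a chase of length $c$ from a fixed start. Results in the last layer are instead uniform on $\{1,\dots,w-1\}$. The final result selects one of $w-1$ disjoint blocks of $cw$ calls, and the search makes all calls in that block. So $T=c(w+1)$.

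The executor issues all $cw$ chase calls with empty premises. It then issues the selected block, with the chase transcript as premise. It is in-order. With batch size $P=w^2$ it has
$$R^*=2c/w,\qquad \Delta=c(w-1),\qquad s=w(w+1)/2.$$

Suppose MLF's cache holds only block calls and a proper initial segment of the chase transcript. Then every unreturned block call has need probability $1/(w-1)$. Every chase call other than $u^*$ has need probability at most $1/w$. So MLF issues $u^*$ and $P-1$ block calls while that many remain. This lasts for
$$\left\lfloor\frac{cw(w-1)}{w^2-1}\right\rfloor\ge\frac c2$$
rounds. Thus $R\ge c/2$. The claims follow from $\sqrt{T\Delta/P}<c$, from $R^*+T/P\le4c/w$, and from $T/R\le2(w+1)\le4\sqrt s$.

**(b)** Put $w=2P+1$. Choose $c$ with $pw^2(1-1/w)^c\le1/(3p)$, and put $n=cw$. The search has $p$ segments.

Each segment begins with a short chase of length $c$. Its start is given by the last result of the previous segment, and is fixed in the first segment. Its final result selects one of $w$ disjoint long chases, each of length $n$ with a fixed start. The last result of the last segment is uniform on $\{1,\dots,w-1\}$ and selects one of $w-1$ disjoint blocks of $pn$ calls. Thus $2pn\le T\le3pn$.

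As in (a), MLF prefers block calls to every chase call other than $u^*$. There are $2Ppn\ge Pp(c+n)$ block calls, so it makes only one chase call per round. It takes at least $pn$ rounds, and its speedup is at most $3$.

The competitor first issues all calls of the $p$ short chases, which takes $n$ rounds. Two distinct paths in a chase merge with probability $1/w$ at each layer. So with probability at least $1-1/(3p)$, no short chase has a final result that depends on its start.

In that event the competitor knows which $p$ long chases are needed. It runs them in parallel in $n$ rounds, and then the block in $n$ rounds. Otherwise it finishes sequentially. Its expected number of rounds is at most $3n+3pn/(3p)=4n$, so its speedup is at least $p/2$. ∎

### A.6 Proof for Corollary 5.1

Order the search's calls by step and then by candidate thought. A *group* consists of the $N$ thoughts generated from one prefix. In each round, the following executor starts at the root's group and issues the next call of every unfinished thought. If some thought in the group has finished, it moves to the group below the best finished one, if there is such a group, and repeats. Ties are broken by a fixed order, as in the search.

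A beaten thought never becomes best again. So each group on the current path has advanced in every round since its parent finished.

As the premise of a call, take all returned results in the groups above it on the path, in search order, followed by the earlier results of its own thought. These results determine the path and the progress along it, so the premise is sufficient. If the call is needed, all these calls are needed and precede it. Induction on rounds then shows that its issue is confirmed. The executor is therefore in-order.

Let $L_k$ be the number of calls in the first $k$ winning thoughts. A true winner stays best from the moment it finishes. So the needed group of step $k+1$ starts in round $L_k+1$ and ends by round $L_k+d$. Hence $R^*\le\mathbb EL+d$.

Groups on the path start in distinct rounds, and each is active for at most $d$ rounds. The batch size is therefore at most $Nd$, and both $T$ and $\Delta$ are at most $NdR^*$. Theorem 4.4 gives the claim. ∎
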